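# A Short Convergence Proof for the Minimization of a Detail-preserving Regularization Functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-phase method for impulse noise removal minimizes a functional $\mathcal F$ built from an edge-preserving potential $\varphi$. Cai, Chan and Di Fiore deduced from two general theorems that five conjugate gradient (CG) methods without line search, and a low-complexity quasi-Newton method, converge globally on $\mathcal F$. We give a short direct proof that uses neither theorem. The potential is even, convex and strictly increasing in $|t|$, with a Lipschitz derivative, and the CG step parameters obey the bounds of Sun and Zhang. Strong convexity on bounded sets is assumed only for the Hestenes–Stiefel formula. For three of the CG formulas, the original statement assumes strong convexity on bounded sets and omits the Lipschitz hypothesis. A one-pixel example shows that this statement is false. We prove that it becomes true if each step reduces the directional derivative by at least a fixed factor without reversing its sign.

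**Keywords:** Impulse Noise, Conjugate Gradient Method, Quasi-Newton Method.

**AMS subject classification:** 65K10, 68U10.

## 1 Introduction

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan, Ho and Nikolova [5] first locates the damaged pixels and then recomputes them by a variational method. Its data-fitting term can be discarded [4]. What remains is a smooth functional $\mathcal F$ determined by a potential $\varphi$.

Cai, Chan and Di Fiore [2] studied two methods for minimizing $\mathcal F$, with $\varphi$ even, convex, continuously differentiable and strictly increasing in $|t|$. Their main results, Theorems 2 and 4 of [2], state that a subsequence of the iterates tends to a global minimizer lying in the dynamic range of the image. There are three cases:

1. the CG method without line search, with the Polak–Ribière (PR) or conjugate descent (CD) formula, if $\varphi'$ is Lipschitz;
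2. the same method with the Fletcher–Reeves (FR), Hestenes–Stiefel (HS) or Dai–Yuan (DY) formula, if $\varphi$ is strongly convex on bounded sets;
3. the non-secant LQN quasi-Newton method, if $\varphi'$ is Lipschitz.

Their proof transfers properties of $\varphi$ to $\mathcal F$. It then invokes the convergence theorems of Sun and Zhang [18] and of Di Fiore, Fanelli, Lepore and Zellini [12], which contain most of the work. The results of [18] were extended to parametric families of CG methods in [6, 14].

Case 2 needs a correction. Sun and Zhang assume a Lipschitz gradient for all five formulas, and their admissible step parameter is defined through the Lipschitz constant. Case 2 omits this hypothesis and is false as printed (Example 1).

In this paper we prove all three cases directly, with the Lipschitz hypothesis and the step bounds of [18] in force. For the CG method, suppose that convergence fails. Then the directions $d_k=-g_k+\gamma_kd_{k-1}$ must grow without bound, while Pythagoras' theorem bounds $\|d_k\|$ by a constant times the product of the $|\gamma_j|$. Each formula contradicts these facts in a line or two, and FR and DY no longer need strong convexity. The quasi-Newton case reduces to one scalar inequality. Separately, we show that case 2 holds under exactly its printed hypothesis on $\varphi$ if the step lengths satisfy a slope condition.

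Several ingredients are known.

- Propositions 1 and 2 are reproved from [2, 3], and Lemma 2 is essentially in [18].
- The DY identity, and an algebraic form of our Pythagorean inequality, occur in [9]. The identity behind (12) is used in [8].
- A general criterion on the $\gamma_k$ under strong Wolfe searches is given in [10].
- The closest recent argument is [16, Theorem 4.3], which also absorbs summable errors into a product. It assumes $\gamma_k\ge0$ and sufficient descent, retains an additive term, and ends by comparison with the harmonic series. Our estimate (13) needs none of these.
- The quasi-Newton proof rests on Powell's trace and determinant argument [17], adapted to projected matrices in [12] (see also [7]). We shorten it with the potential function of Byrd and Nocedal [1].

Section 2 fixes the model, and Section 3 collects the properties of $\mathcal F$. Section 4 contains the convergence proofs. Section 5, on which Section 4 does not depend, treats potentials without a Lipschitz derivative. Section 6 concludes.

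## 2 The Two-Phase Method

Let $\mathcal A$ be a rectangular grid of pixels with observed values $f_i\in[s_{\min},s_{\max}]$. Let $\mathcal V_i$ be the set of horizontal and vertical neighbors of $i$ in $\mathcal A$. The first phase selects a nonempty set $\mathcal N\subsetneq\mathcal A$ of noise candidates. The second phase keeps the other pixels and minimizes

$$
\mathcal F(u)=\sum_{i\in\mathcal N}\Big[\sum_{j\in\mathcal V_i\setminus\mathcal N}2\varphi(u_i-f_j)+\sum_{j\in\mathcal V_i\cap\mathcal N}\varphi(u_i-u_j)\Big],\qquad u\in\mathbb R^{\mathcal N}. \tag{1}
$$

Symmetric boundary conditions only add a constant to (1). Zero boundary conditions, with $0\in[s_{\min},s_{\max}]$, amount to adding a frame of retained pixels.

**Throughout, $\varphi$ is even, convex, continuously differentiable and strictly increasing in $|t|$.** It is *strongly convex on bounded sets* if every bounded interval has a constant $c>0$ with $(\varphi'(t)-\varphi'(t'))(t-t')\ge c(t-t')^2$ on that interval.

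The potentials considered in [2] are, with $\alpha>0$,

$$
\sqrt{\alpha+t^2},\qquad \log\cosh(\alpha t),\qquad |t|/\alpha-\log(1+|t|/\alpha),\qquad |t|^\alpha\ \ (1<\alpha\le2),
$$

and the Huber function. All have a Lipschitz derivative except $|t|^\alpha$ with $\alpha<2$. All are strongly convex on bounded sets except the Huber function.

## 3 Properties of the Functional

Orient each grid edge that meets $\mathcal N$. Let $Du$ be the vector of differences along these edges, with $u$ extended by zero outside $\mathcal N$. Every such edge has total weight 2 in (1). Hence, for a fixed vector $b$,

$$
\mathcal F(u)=2\sum_e\varphi\big((Du-b)_e\big),\qquad \nabla\mathcal F(u)=2D^T\varphi'(Du-b), \tag{2}
$$

where $\varphi'$ acts entrywise. A pixel has at most four neighbors, so $\|Du\|^2\le8\|u\|^2$. If $Du=0$, the extension of $u$ is constant on the grid and vanishes outside $\mathcal N$. Thus $D$ is injective.

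**Proposition 1** *The functional $\mathcal F$ is convex, continuously differentiable and coercive. Every minimizer has its entries in $[s_{\min},s_{\max}]$.*

**Proof:** The first sentence follows from (2), because $D$ is injective, $\varphi\ge\varphi(0)$, and $\varphi(t)\to\infty$ as $|t|\to\infty$.

Let $z$ be a minimizer extended by $f$ outside $\mathcal N$, and suppose that $\max z>s_{\max}$. The pixels attaining the maximum lie in $\mathcal N$, so one of them, say $i$, has a strictly smaller neighbor. Since $\varphi'(0)=0$ and $\varphi'(t)>0$ for $t>0$, we get $\partial\mathcal F/\partial u_i=2\sum_{j\in\mathcal V_i}\varphi'(z_i-z_j)>0$, a contradiction. The lower bound is symmetric. $\square$

Fix a minimizer $u^*$ and an initial guess $u_0$. The level set $\Upsilon=\{u:\mathcal F(u)\le\mathcal F(u_0)\}$ is compact and convex.

**Proposition 2** *For $u,v\in\Upsilon$, write $s=u-v$ and $y=\nabla\mathcal F(u)-\nabla\mathcal F(v)$.*

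*(a) If $\varphi'$ is Lipschitz on bounded sets, there is $L_0>0$ such that, for all $u,v\in\Upsilon$,*

$$
\|y\|^2\le L_0\,y^Ts,\quad\text{and hence}\quad\|y\|\le L_0\|s\|. \tag{3}
$$

*If $\varphi'$ has a global Lipschitz constant $\rho$, one may take $L_0=16\rho$.*

*(b) If $\varphi$ is strongly convex on bounded sets, there is $m>0$ such that, for all $u,v\in\Upsilon$,*

$$
y^Ts\ge m\|s\|^2. \tag{4}
$$

**Proof:** Let $\rho$, respectively $c$, be the constant of $\varphi$ on a bounded interval containing the entries of $Du-b$ for all $u\in\Upsilon$. Put $\Phi=\varphi'(Du-b)-\varphi'(Dv-b)$, so that $y=2D^T\Phi$ and $y^Ts=2\Phi^TDs$.

In (a), monotonicity of $\varphi'$ gives $\Phi_e^2\le\rho\,\Phi_e(Ds)_e$. Thus $\|y\|^2\le32\|\Phi\|^2\le16\rho\,y^Ts$. In (b), $y^Ts\ge2c\|Ds\|^2$, and $D$ is injective. $\square$

## 4 Minimization of the Functional

For a sequence $\{u_k\}$, write

$$
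g_k=\nabla\mathcal F(u_k),\qquad s_k=u_{k+1}-u_k,\qquad y_k=g_{k+1}-g_k .
$$

An algorithm that reaches $g_k=0$ has found a minimizer and stays there. We call $\{u_k\}$ *globally convergent* if $\mathcal F(u_k)$ is nonincreasing and tends to $\min\mathcal F$. This implies the conclusion of [2]. Indeed, such a sequence lies in the compact set $\Upsilon$ and so has a convergent subsequence. Every cluster point is a global minimizer, and its entries lie in $[s_{\min},s_{\max}]$ by Proposition 1.

**Lemma 1** *If $\mathcal F(u_k)$ is nonincreasing but $\{u_k\}$ is not globally convergent, there are $\Delta,\varepsilon,G>0$ such that, for all $k$,*

$$
g_k^T(u_k-u^*)\ge\Delta,\qquad\varepsilon\le\|g_k\|\le G. \tag{5}
$$

**Proof:** By convexity, $g_k^T(u_k-u^*)\ge\mathcal F(u_k)-\mathcal F(u^*)\ge\Delta$ for some $\Delta>0$. The bounds on $\|g_k\|$ follow because $\Upsilon$ is compact. $\square$

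### 4.1 A Conjugate Gradient Type Method

**Algorithm 1** (CG without line search [18]). Fix $\delta>0$ and symmetric positive definite matrices $Q_k$. Set $d_0=-g_0$ and

$$
d_k=-g_k+\gamma_kd_{k-1}\ \ (k\ge1),\qquad u_{k+1}=u_k-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k}\,d_k\ \ (k\ge0). \tag{6}
$$

With $p_k=-g_k^Td_k$, the five choices of $\gamma_k$ are:

| FR | PR | HS | CD | DY |
|---|---|---|---|---|
| $\dfrac{\Vert g_k\Vert^2}{\Vert g_{k-1}\Vert^2}$ | $\dfrac{g_k^Ty_{k-1}}{\Vert g_{k-1}\Vert^2}$ | $\dfrac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}$ | $\dfrac{\Vert g_k\Vert^2}{p_{k-1}}$ | $\dfrac{\Vert g_k\Vert^2}{d_{k-1}^Ty_{k-1}}$ |

A quotient with zero denominator is read as $0$. This changes nothing for runs in which all quotients are defined.

The dependence of $\delta$ on $Q_k$ is left unspecified in [2]. We use the conditions of [18], on which the proof in [2] relies. If $L$ is a Lipschitz constant of $\nabla\mathcal F$ on $\Upsilon$, they read

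$$
\nu_1I\preceq Q_k\preceq\nu_2I,\qquad0<\delta<\nu_1/L, \tag{7}
$$

with constants $\nu_1,\nu_2>0$. By Proposition 2(a), such an $L$ exists whenever $\varphi'$ is Lipschitz on bounded sets.

**Lemma 2** *Under (7), $\mathcal F(u_k)$ is nonincreasing, $\sum\|s_k\|^2<\infty$, and*

$$
g_{k+1}^Td_k=\tau_k\,g_k^Td_k\quad\text{for some }\tau_k\in[0,1]. \tag{8}
$$

**Proof:** If $s_k=0$, take $\tau_k=1$. Now let $u_k\in\Upsilon$ and $s_k\ne0$, and put $\kappa=\nu_1/\delta-L>0$. By (6),

$$
-g_k^Ts_k=s_k^TQ_ks_k/\delta\ge(L+\kappa)\|s_k\|^2 .
$$

The $t\in[0,1]$ with $u_k+ts_k\in\Upsilon$ form an interval $[0,T]$, on which

$$
\frac{d}{dt}\mathcal F(u_k+ts_k)\le g_k^Ts_k+L\|s_k\|^2\le-\kappa\|s_k\|^2 .
$$

The slope at $T$ is negative, so $T<1$ is impossible. Therefore $\mathcal F(u_k)-\mathcal F(u_{k+1})\ge\kappa\|s_k\|^2$, which gives the first two claims. By convexity and the slope bound at $t=1$, we have $g_k^Ts_k\le g_{k+1}^Ts_k<0$. This is (8). $\square$

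From (6) and (8),

$$
p_k=\|g_k\|^2+\tau_{k-1}\gamma_kp_{k-1},\qquad d_k^Ty_k=(1-\tau_k)p_k. \tag{9}
$$

**Theorem 1** *Let $\nabla\mathcal F$ be $L$-Lipschitz on $\Upsilon$, and let (7) hold. Then Algorithm 1 is globally convergent with the FR, PR, CD and DY formulas. If $\varphi$ is also strongly convex on bounded sets, it is globally convergent with the HS formula.*

**Proof:** Suppose not, so that (5) holds. Put $\eta_k=\nu_2\|s_k\|/\delta$. By (6), (7) and Lemma 2,

$$
|g_{k+1}^Td_k|\le|g_k^Td_k|\le\eta_k\|d_k\|,\qquad\sum\eta_k^2<\infty. \tag{10}
$$

We use the relation

$$
d_k+g_k=\gamma_kd_{k-1} \tag{11}
$$

twice. Its inner product with $g_k$ gives

$$
\varepsilon^2\le\|g_k\|^2=\gamma_kg_k^Td_{k-1}-g_k^Td_k\le\eta_{k-1}(\|d_k\|+G)+\eta_k\|d_k\| .
$$

Since $\eta_k\to0$, it follows that

$$
\|d_k\|\to\infty. \tag{12}
$$

Next, (11) shows that the component of $d_k$ orthogonal to $g_k$ has length at most $|\gamma_k|\|d_{k-1}\|$. By (10), the component along $g_k$ has length at most $\eta_k\|d_k\|/\varepsilon$. Pythagoras' theorem gives

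$$
(1-\eta_k^2/\varepsilon^2)\,\|d_k\|^2\le\gamma_k^2\|d_{k-1}\|^2 .
$$

Choose $K$ such that $\sum_{k>K}\eta_k^2/\varepsilon^2\le3/4$ and $d_k\ne0$ for $k\ge K$. Then $\prod_{k>K}(1-\eta_k^2/\varepsilon^2)\ge1/4$, and so

$$
\|d_k\|\le2\|d_K\|\,\Gamma_k,\qquad\Gamma_k:=|\gamma_{K+1}\cdots\gamma_k|,\quad k>K. \tag{13}
$$

In particular, $\Gamma_k\to\infty$ and $\gamma_k\ne0$ for $k>K$. Each formula now leads to a contradiction.

*FR.* The product telescopes, so $\Gamma_k\le G^2/\varepsilon^2$.

*CD.* By (9) and induction, $p_k=(1+\tau_{k-1})\|g_k\|^2\ge\|g_k\|^2$. Thus $0<\gamma_k\le\|g_k\|^2/\|g_{k-1}\|^2$, and again $\Gamma_k\le G^2/\varepsilon^2$.

*PR.* Here $|\gamma_k|\le GL\|s_{k-1}\|/\varepsilon^2\to0$, so $\Gamma_k\to0$.

*DY.* For $k>K$ we have $\|g_k\|^2=(1-\tau_{k-1})\gamma_kp_{k-1}$, so $p_{k-1}\neq0$, and (9) gives $p_k=\gamma_kp_{k-1}$. By (10) and (13), $|p_K|\Gamma_k=|p_k|\le2\eta_k\|d_K\|\Gamma_k$. This is impossible as $\eta_k\to0$.

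*HS.* For $k>K$, the step $s_{k-1}$ is a nonzero multiple of $d_{k-1}$. By (4),

$$
\|\gamma_kd_{k-1}\|=\frac{|g_k^Ty_{k-1}|\,\|s_{k-1}\|}{s_{k-1}^Ty_{k-1}}\le\frac{GL}{m}.
$$

Hence $d_k$ is bounded, contrary to (12). $\square$

This proves case 1 and the corrected case 2. It also covers FR and DY for the Huber function, which is not strongly convex.

### 4.2 A Low-complexity Quasi-Newton Method

Fix a unitary matrix $U$. The Frobenius projection onto the algebra of matrices diagonalized by $U$ is

$$
\mathcal P(H)=U\,\mathrm{diag}(U^*HU)\,U^* .
$$

As the algorithm requires, $\mathcal P(H)$ is assumed real for real symmetric $H$.

**Algorithm 2** (Non-secant LQN [12]). Choose a symmetric positive definite $H_0$. For $k\ge0$, set $B_k=\mathcal P(H_k)$ and

$$
s_k=-\lambda_kB_k^{-1}g_k,\qquad H_{k+1}=B_k+\frac{y_ky_k^T}{y_k^Ts_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.
$$

The step length $\lambda_k>0$ satisfies the Armijo–Goldstein conditions of [11]. With $a_k=-g_k^Ts_k$ and fixed $0<c_1<c_2<1$, these are

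$$
\mathcal F(u_k)-\mathcal F(u_{k+1})\ge c_1a_k,\qquad y_k^Ts_k\ge(1-c_2)a_k. \tag{14}
$$

Such a step exists along any descent direction of a continuously differentiable function that is bounded below [11]. Goldstein's two-sided test is also covered, since $\mathcal F(u_k)-\mathcal F(u_{k+1})\le c_2a_k$ implies the second condition by convexity.

**Theorem 2** *If $\varphi'$ is Lipschitz on bounded sets, then Algorithm 2 is globally convergent.*

**Proof:** For positive definite $H$, let $\psi(H)=\operatorname{tr}H-\ln\det H$. This is positive, since $t>\ln t$ for each eigenvalue $t$.

Suppose that $H_k$ is positive definite. The eigenvalues of $B_k$ are the diagonal entries of $U^*H_kU$. They are positive, their sum is $\operatorname{tr}H_k$, and by Hadamard's inequality their product is at least $\det H_k$. Thus $\psi(B_k)\le\psi(H_k)$, $a_k>0$ and $y_k^Ts_k>0$.

Put $v=B_k^{1/2}s_k$ and $w=B_k^{-1/2}y_k$. Then

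$$
B_k^{-1/2}H_{k+1}B_k^{-1/2}=I-\frac{vv^T}{v^Tv}+\frac{ww^T}{w^Tv}.
$$

In an orthonormal basis starting with $v/\|v\|$, this matrix has leading entry $w^Tv/v^Tv$, whose Schur complement is the identity. Hence $H_{k+1}$ is positive definite, and $\det H_{k+1}=\det B_k\cdot y_k^Ts_k/s_k^TB_ks_k$.

Since $B_ks_k=-\lambda_kg_k$, we obtain

$$
\begin{aligned}
\psi(H_{k+1})&=\psi(B_k)+\frac{\|y_k\|^2}{y_k^Ts_k}-\frac{\lambda_k\|g_k\|^2}{a_k}+\ln\frac{\lambda_ka_k}{y_k^Ts_k}\\
&\le\psi(H_k)+L_0+\ln\frac{a_k}{(1-c_2)\|g_k\|^2}.
\end{aligned} \tag{15}
$$

Here we used (3), (14), and $\ln t\le t$ at $t=\lambda_k\|g_k\|^2/a_k$.

By (14), $\mathcal F(u_k)$ decreases and $a_k\to0$. If global convergence failed, (5) would make the last term of (15) tend to $-\infty$. Then $\psi(H_k)\to-\infty$, which contradicts $\psi>0$. $\square$

This proves case 3.

## 5 Potentials Without a Lipschitz Derivative

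Case 2 is applied in [2] to the potentials $|t|^\alpha$, $1<\alpha\le2$. The following example shows that the printed statement cannot hold.

**Example 1** Let $\varphi(t)=|t|^{3/2}$, which is strongly convex on bounded sets. Let $\mathcal N$ be one interior pixel whose four neighbors have value $0$, so that $\mathcal F(u)=8|u|^{3/2}$. Take $Q_k=1$, any $\delta>0$, and the DY formula.

As long as the iterates are nonzero, induction gives

$$
d_k=\frac{g_kg_{k-1}}{g_k-g_{k-1}}\ne0\ \ (k\ge1),\qquad u_{k+1}=u_k-12\,\delta\operatorname{sign}(u_k)|u_k|^{1/2},
$$

and no denominator vanishes. For $u_0=36\delta^2$ we get $u_k=(-1)^ku_0$. No subsequence tends to the minimizer $0$.

Taking $\delta$ small for a given $u_0\neq0$ does not help. The numbers $r_k=|u_k|/(144\delta^2)$ satisfy $r_{k+1}=|r_k-\sqrt{r_k}|$. This map lowers any $r>1$ by more than $1$, sends $(0,1)$ into $(0,1/4]$, and does not lower any $r\in(0,1/4]$. So $r_k$ stays away from $0$ unless it hits $0$ exactly. The map is at most three-to-one, so this happens for only countably many $\delta$.

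The printed hypothesis on $\varphi$ does suffice if (7) is replaced by the requirement that, for a fixed $\sigma\in[0,1)$,

$$
g_{k+1}^Td_k=\tau_k\,g_k^Td_k\quad\text{for some }\tau_k\in[0,\sigma]. \tag{16}
$$

This can always be met by a suitable multiple $Q_k$ of the identity, for example the one that minimizes $\mathcal F$ along $d_k$. Finding it may require a line search.

A modified CG method for non-Lipschitz gradients is studied in [15]; here the formulas are unchanged. The last step of the proof pairs a weighted sum of gradients with $u_k-u^*$, an idea of Nemirovsky and Yudin (see [13]).

**Theorem 3** *Let $\varphi$ be strongly convex on bounded sets, and let (16) hold. Then Algorithm 1 is globally convergent with the FR, HS and DY formulas.*

**Proof:** By (6) and (16), $g_{k+1}^Ts_k=\tau_kg_k^Ts_k\le0$, so $\mathcal F(u_k)$ is nonincreasing by convexity. Then (4) gives

$$
\mathcal F(u_k)-\mathcal F(u_{k+1})\ge-g_{k+1}^Ts_k+\tfrac m2\|s_k\|^2\ge\tfrac m2\|s_k\|^2 .
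$$

Hence $\sum\|s_k\|^2<\infty$, and $y_k\to0$ by uniform continuity of $\nabla\mathcal F$ on $\Upsilon$. The identities (9) still hold. Suppose that convergence fails, so that (5) holds.

*HS.* By (9), $|\gamma_kp_{k-1}|\le G\|y_{k-1}\|/(1-\sigma)\to0$, and so $p_k\ge\varepsilon^2/2$ for large $k$. Therefore $\gamma_k\to0$, and $d_k$ is bounded. But then $(1-\sigma)p_k\le d_k^Ty_k\to0$, a contradiction.

*FR and DY.* By (9) and induction, the ratio $p_k/\|g_k\|^2$ equals $1+\tau_{k-1}p_{k-1}/\|g_{k-1}\|^2$ for FR and $1/(1-\tau_{k-1})$ for DY. In both cases it lies in $[1,1/(1-\sigma)]$. Put $w_k=\|g_k\|^2$ for FR and $w_k=p_k$ for DY. Then

$$
\gamma_k=w_k/w_{k-1},\qquad\varepsilon^2\le w_k\le p_k\le R:=G^2/(1-\sigma).
$$

The vectors $e_k=d_k/w_k$ satisfy $e_k+g_k/w_k=e_{k-1}$. Squaring gives $\|e_k\|^2\le\|e_{k-1}\|^2+2R/\varepsilon^4$, so $\|e_k\|\le C\sqrt{k+1}$ for some $C$.

Let $q_k=e_k^T(u_k-u^*)$, which is $O(\sqrt k)$. By (5),

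$$
q_k-q_{k-1}=e_{k-1}^Ts_{k-1}-\frac{g_k^T(u_k-u^*)}{w_k}\le C\sqrt k\,\|s_{k-1}\|-\frac\Delta R .
$$

Summing over $K<k\le2K$ and applying the Cauchy–Schwarz inequality, we get

$$
\frac{q_{2K}-q_K}{K}\le C\Big(2\sum_{k\ge K}\|s_k\|^2\Big)^{1/2}-\frac\Delta R .
$$

As $K\to\infty$, the left side tends to $0$ and the right side to $-\Delta/R$, a contradiction. $\square$

## 6 Conclusions

For a Lipschitz derivative $\varphi'$, the convergence results of [2] follow from two elementary estimates. These are the product bound (13) for the CG method under the step bounds (7), and the potential inequality (15) for the quasi-Newton method. Only the HS formula uses strong convexity. Without the Lipschitz hypothesis, the second part of Theorem 2 of [2] is false as printed, but it holds under the slope condition (16).
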